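# A Short Proof of the Casini–Garulli–Vicino Boundedness Theorem for Set Membership State Estimation with Adaptive Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set membership state estimation from a quantized scalar output is considered for discrete-time linear systems with bounded disturbances. Casini, Garulli and Vicino proposed a rule for adapting the quantizer thresholds. They proved an explicit asymptotic bound on the radius of the feasible state set, provided that the system is observable, its state matrix is nonsingular, and the number of thresholds satisfies a Schur stability condition. A short, self-contained proof of their theorem is given, with the same assumptions and the same constant. The extent of the feasible set is measured along $n$ fixed directions, where $n$ is the system order, and a single induction shows that any excess over the claimed limits decays geometrically.

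## 1 Introduction

A sensor that transmits finitely many symbols can track an unstable system only if its quantizer follows the signal. How many symbols are needed is a basic question in estimation and control over communication channels [1, 2]. When the disturbances are unknown but bounded, the question can be posed in the set membership framework [3, 4]: one asks whether the set of states consistent with the data remains bounded.

Casini, Garulli and Vicino [5] gave a sufficient condition for a quantizer whose thresholds minimize, at each step, the worst-case uncertainty on the output. Their main result, [5, Theorem 3], also bounds the asymptotic radius of the feasible state set. The purpose of this paper is to simplify its proof.

### 1.1 Related work

The threshold rule of [5] also appears in the conference paper [6] and the journal version [7]. All numbering and all comparisons of proofs below refer to the arXiv version [5].

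The proof in [5] reconstructs the current uncertainty from the last $n$ measurements. Each measurement set is replaced by a strip (Lemma 1). An exact formula is derived for the image of a strip under the perturbed dynamics (Proposition 1), and the strips are propagated over several steps (Lemma 2). Their intersection is a time-varying parallelotope, whose projection yields an $n$-th order inequality for the quantizer resolution. This inequality is compared with an auxiliary stable system (Lemma 3), and the result is transferred back to the parallelotope. Intersections of propagated measurement sets are also used in [8], for filters without adaptive quantization.

The technique used here is closest to that of Sukhavasi and Hassibi [9, Section VII], who propagate the side lengths of a box in observer canonical coordinates. Okano and Ishii [10, Theorem 2] similarly propagate interval lengths for uncertain autoregressive plants. Both reduce their problem to the stability of a nonnegative companion-type matrix. They treat other quantization schemes and do not state the bound of [5], but the idea of tracking finitely many widths is already present there. Comparing a nonnegative recursion with the powers of its positive characteristic root is also a classical device. The matrix $\Omega$, the limiting constants and the cell length computed in Lemma 1 below come from [5].

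### 1.2 Paper contribution

The simplification rests on one observation. The half-widths of the exact feasible set along the rows of $\Omega$ obey one-step inequalities, and the constants in [5, Theorem 3] satisfy these with equality. Subtraction therefore removes every disturbance term, and an induction finishes the proof. The strip formula, the multi-step propagation, the recursion for the resolution and the comparison system are not needed.

For observable single-output systems with nonsingular state matrix, under the condition of [5] on the number of thresholds, the paper provides:

i) an elementary proof of [5, Theorem 3] at full strength, which also covers the instants at which the formula for the resolution is not positive;

ii) an explicit geometric rate for the transient, from the same induction;

iii) the same bound for outer approximations of the feasible set that are tight along the rows of $\Omega$.

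Section 2 fixes the notation and Section 3 recalls the estimation problem. A single measurement is analyzed in Section 4, and the theorem is proved in Section 5. Section 6 treats set approximations and Section 7 concludes.

## 2 Definitions and preliminaries

Sums and linear images of sets are taken elementwise. The Euclidean norm is $\|\cdot\|$, the unit ball of the infinity norm is $\mathcal B_\infty$, and $\mathbf 1$ is the vector of ones. For a row vector $p$, $\|p\|_1=\sum_i|p_i|$.

A nonempty set $\mathcal V$ has radius $\operatorname{rad}(\mathcal V)=\inf_c\sup_{v\in\mathcal V}\|v-c\|$, which is monotone under inclusion. On the real line it equals $\frac12(\sup\mathcal V-\inf\mathcal V)$. Hence, for nonempty bounded $\mathcal V,\mathcal W\subset\mathbb R$, scalars $a,b$ and a row vector $p$,

$$
\operatorname{rad}(a\mathcal V+b\mathcal W)=|a|\operatorname{rad}(\mathcal V)+|b|\operatorname{rad}(\mathcal W),\qquad \operatorname{rad}(p\mathcal B_\infty)=\|p\|_1. \tag{1}
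$$

## 3 Problem formulation

The setting is that of [5]. The state $x(k)\in\mathbb R^n$ and the scalar output $z(k)$ obey

$$
x(k+1)=Ax(k)+Gw(k),\qquad z(k)=Cx(k)+v(k),
$$

with $\|w(k)\|_\infty\le\delta_w$ and $|v(k)|\le\delta_v$. At time $k$, the sensor uses $d$ thresholds $\tau_1<\dots<\tau_d$, where $d$ may be odd or even. It returns the number $y(k)\in\{0,\dots,d\}$ of thresholds strictly below $z(k)$.

The reading $y(k)=i$ confines the state to the set $\mathcal M(k)$ defined by

$$
Cx>\tau_i-\delta_v\quad(\text{if } i\ge1),\qquad Cx\le\tau_{i+1}+\delta_v\quad(\text{if } i\le d-1). \tag{2}
$$

Starting from a set $\Xi(0|-1)$ containing $x(0)$, the feasible state sets are generated by

$$
\Xi(k|k)=\Xi(k|k-1)\cap\mathcal M(k), \tag{3}
$$

$$
\Xi(k+1|k)=A\,\Xi(k|k)+\delta_wG\mathcal B_\infty. \tag{4}
$$

They contain the true state, so they are nonempty. The quantity to be bounded is $\rho(k)=\operatorname{rad}(\Xi(k|k))$.

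Let $\bar l(k)$ and $\bar r(k)$ be the infimum and the supremum of $C\,\Xi(k|k-1)$. The rule of [5] centers equally spaced thresholds at their midpoint, and can be written as

$$
\Delta(k)=\frac{\bar r(k)-\bar l(k)-2\delta_v}{d+1},\qquad \tau_i=\bar l(k)+\delta_v+i\,\Delta(k),\quad i=1,\dots,d. \tag{5}
$$

The rule presupposes that $\bar l(k)$ and $\bar r(k)$ are finite, as happens whenever $\Xi(0|-1)$ is bounded. Nothing else is assumed about the initial set. When $\Delta(k)\le0$, formula (5) does not define a positive resolution, and arbitrary thresholds are allowed at that instant.

## 4 Effect of a single measurement

Only the following property of the quantizer is needed.

**Lemma 1.** *Under rule (5), for every $k\ge0$,*

$$
(d+1)\operatorname{rad}\big(C\,\Xi(k|k)\big)\le\operatorname{rad}\big(C\,\Xi(k|k-1)\big)+d\,\delta_v .
$$

**Proof.** Omit $k$ from $\bar l,\bar r,\Delta$ and put $R=(\bar r-\bar l)/2$. If $\Delta\le0$, then $R\le\delta_v$, and by (3) the left side is at most $(d+1)R\le R+d\delta_v$.

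If $\Delta>0$, extend (5) to $i=0$ and $i=d+1$, so that $\tau_0-\delta_v=\bar l$ and $\tau_{d+1}+\delta_v=\bar r$. For every reading $i\in\{0,\dots,d\}$, (2) and (3) then give $C\,\Xi(k|k)\subseteq[\tau_i-\delta_v,\ \tau_{i+1}+\delta_v]$. This interval has radius $\Delta/2+\delta_v=(R+d\delta_v)/(d+1)$. $\square$

**Remark 1.** The optimality of the rule is not used below, but it has an equally short proof. Suppose that $C\,\Xi(k|k-1)$ is an interval, and take any $d$ thresholds. If $\Delta>0$, they cut $[\bar l+\delta_v,\bar r-\delta_v]$ into at most $d+1$ pieces, so one piece has endpoints $a,b$ with $b-a\ge\Delta$. The corresponding reading leaves all of $(a-\delta_v,b+\delta_v)$ feasible. The worst-case output radius is thus at least $\Delta/2+\delta_v$, which (5) attains. If $\Delta\le0$, the reading produced by $z=(\bar l+\bar r)/2$ excludes no point, so all choices have the same worst case. For $n=1$ this gives [5, Theorem 1].

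## 5 General case

Let $A$ be nonsingular and $(A,C)$ observable. Define $\Omega$ as the matrix with rows

$$
C_h=CA^{1-h},\qquad h=1,\dots,n.
$$

It is invertible, because $\Omega A^{n-1}$ is the observability matrix with its rows reversed. Put $\alpha=CA\,\Omega^{-1}$, so that

$$
C_{h+1}A=C_h\quad(1\le h<n),\qquad CA=\sum_{h=1}^n\alpha_hC_h. \tag{6}
$$

Since $\alpha\neq0$, the function $t\mapsto\sum_h|\alpha_h|t^{-h}$ decreases continuously from $+\infty$ to $0$ on $t>0$. Hence there is a unique $\mu>0$ with

$$
\sum_{h=1}^n|\alpha_h|\,\mu^{-h}=d+1. \tag{7}
$$

The next statement is [5, Theorem 3], with the rate (11) added.

**Theorem 1.** *Let $A$ be nonsingular and $(A,C)$ observable. Suppose that $\eta^*>0$ and that, for every $\eta\in[0,\eta^*)$, all roots of*

$$
q(z)=z^n-\eta\sum_{h=1}^n|\alpha_h|z^{n-h}
$$

*have modulus less than one. Let the thresholds follow rule (5), with $d>1/\eta^*-1$. Define*

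$$
\beta_h=\sum_{j=1}^{h-1}\|CA^{-j}G\|_1,\qquad h=1,\dots,n\quad(\beta_1=0), \tag{8}
$$

$$
\Delta_\infty=\frac{2}{d+1-\|\alpha\|_1}\left\{\delta_v(\|\alpha\|_1-1)+\delta_w\Big(\|CG\|_1+\sum_{h=1}^n|\alpha_h|\beta_h\Big)\right\}, \tag{9}
$$

*and $D_\infty=\operatorname{diag}\big((\tfrac12\Delta_\infty+\delta_v)\mathbf 1+\delta_w\beta\big)$. Then the feasible state set is asymptotically bounded, with*

$$
\limsup_{k\to\infty}\rho(k)\le\bar\rho:=\max_{w\in\mathcal B_\infty}\|\Omega^{-1}D_\infty w\|. \tag{10}
$$

*More precisely, $\mu<1$ and there is a constant $K$, independent of $k$, such that*

$$
\rho(k)\le\bar\rho+K\mu^k\qquad\text{for all }k\ge n-1. \tag{11}
$$

**Proof.** By (7), $\mu$ is a root of $q$ for $\eta=1/(d+1)<\eta^*$. Thus $\mu<1$. Then (7) gives $\|\alpha\|_1<d+1$, so (9) is well defined.

Set $s_h(k)=\operatorname{rad}(C_h\,\Xi(k|k))$. Multiplying (4) by $C_{h+1}$ and using (1), (3) and (6) gives

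$$
s_{h+1}(k+1)\le s_h(k)+\delta_w\|CA^{-h}G\|_1,\qquad 1\le h<n. \tag{12}
$$

Since $s_1(k)$ is always finite, all the $s_h(k)$ are finite for $k\ge n-1$. For such $k$, multiply (4) by $C$, and note that $CA\,\Xi(k|k)\subseteq\sum_h\alpha_hC_h\,\Xi(k|k)$ by (6). Lemma 1 and (1) give

$$
(d+1)\,s_1(k+1)\le\sum_{h=1}^n|\alpha_h|\,s_h(k)+\delta_w\|CG\|_1+d\,\delta_v. \tag{13}
$$

Both inequalities become equalities when each $s_h(\cdot)$ is replaced by the $h$-th diagonal entry $D_h$ of $D_\infty$. For (12) this is (8). For (13) it is the identity

$$
(d+1-\|\alpha\|_1)\big(\tfrac12\Delta_\infty+\delta_v\big)=d\,\delta_v+\delta_w\Big(\|CG\|_1+\sum_{h=1}^n|\alpha_h|\beta_h\Big),
$$

which is (9) rearranged. By subtraction, the excesses $e_h(k)=s_h(k)-D_h$ satisfy (12) and (13) without the disturbance terms.

Choose $M\ge0$ such that

$$
e_h(k)\le M\mu^{k-h},\qquad h=1,\dots,n, \tag{14}
$$

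holds at $k=n-1$. If (14) holds at time $k$, then

$$
e_{h+1}(k+1)\le e_h(k)\le M\mu^{k-h}\quad(h<n),\qquad
e_1(k+1)\le\frac{M}{d+1}\sum_{h=1}^n|\alpha_h|\mu^{k-h}=M\mu^k,
$$

where the last equality is (7). This is (14) at time $k+1$, so (14) holds for all $k\ge n-1$.

Consequently $s_h(k)\le D_h+M\mu^{k-n}$ for every $h$. The $s_h(k)$ are the half-widths of $\Omega\,\Xi(k|k)$ along the coordinate axes, so this set lies in a translate of $D_\infty\mathcal B_\infty+M\mu^{k-n}\mathcal B_\infty$. Applying $\Omega^{-1}$ yields

$$
\rho(k)\le\bar\rho+M\mu^{k-n}\max_{w\in\mathcal B_\infty}\|\Omega^{-1}w\|,
$$

which proves (11) and (10). $\square$

**Remark 2.** The hypothesis on $d$ can be checked without computing roots. If $\eta\|\alpha\|_1<1$ and $|z|\ge1$, then $|z^{-n}q(z)|\ge1-\eta\|\alpha\|_1>0$. If $\eta\|\alpha\|_1\ge1$, then $q(1)\le0$ and $q$ has a real root in $[1,\infty)$. The largest admissible $\eta^*$ is therefore $1/\|\alpha\|_1$, for which the condition reads

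$$
d+1>\|\alpha\|_1 .
$$

Moreover, if $\det(zI-A)=z^n-\sum_ha_hz^{n-h}$, the Cayley–Hamilton theorem gives $CA=\sum_ha_hC_h$, whence $\alpha_h=a_h$. The condition thus depends only on the characteristic polynomial of $A$. The same sum of absolute coefficients appears in the rate condition of [9, Theorem 5.1].

**Example 1.** The system studied numerically in [5, Example 3] has

$$
A=\begin{bmatrix}a&1\\0&a\end{bmatrix},\qquad C=[\,1\ \ 0\,].
$$

For $a\ne0$ one finds $\alpha=[\,2a\ \ {-a^2}\,]$. Theorem 1 applies when $d>a^2+2|a|-1$, and (7) gives the rate $\mu=|a|/(\sqrt{d+2}-1)$.

## 6 Threshold selection based on set approximations

Exact feasible sets are expensive to propagate. For this reason, [5, Section 6] computes the thresholds from outer approximations satisfying $\Pi(0|-1)\supseteq\Xi(0|-1)$ and

$$
\Pi(k|k)\supseteq\Pi(k|k-1)\cap\mathcal M(k),\qquad \Pi(k+1|k)\supseteq A\,\Pi(k|k)+\delta_wG\mathcal B_\infty. \tag{15}
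$$

Call an inclusion $\mathcal V\supseteq\mathcal W$ *tight along $\Omega$* if $\operatorname{rad}(C_h\mathcal V)=\operatorname{rad}(C_h\mathcal W)$ for $h=1,\dots,n$.

**Corollary 1.** *Let $A$, $C$ and $d$ be as in Theorem 1, and let rule (5) be applied to $\Pi(k|k-1)$ in place of $\Xi(k|k-1)$. If all the inclusions (15) are tight along $\Omega$, then (10) and (11) hold with $\operatorname{rad}(\Pi(k|k))$ in place of $\rho(k)$.*

**Proof.** The proof of Lemma 1 applies to $\Pi(k|k-1)$ and its intersection with $\mathcal M(k)$. By tightness, the numbers $s_h(k)=\operatorname{rad}(C_h\Pi(k|k))$ then satisfy (12) and (13). The rest of the proof of Theorem 1 is unchanged. $\square$

For a bounded initial set, tightness is obtained by taking at each step the smallest enclosing parallelotope with facet normals $C_1,\dots,C_n$.

## 7 Conclusions

The boundedness theorem of [5] has been derived, with its original assumptions and constant, from one estimate on the quantizer cells and one induction on $n$ half-widths. The argument also gives a geometric rate and applies to outer approximations that preserve these half-widths. It does not show that the condition on the number of thresholds is necessary. Approximations that enlarge the half-widths, as minimum-volume ones may do, would require a separate analysis.
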